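# The 1 − 1/e Guarantee for Saliency Seeds Is Optimal under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Cao, Lin and Shan learn the Dirichlet boundary of a saliency diffusion by greedy seed selection, with a 1 − 1/e guarantee from submodularity. Diffusion objectives form a small subclass of submodular functions, so one may hope for a better algorithm. We show that on general weighted graphs there is none, assuming the Unique Games Conjecture (UGC) and P ≠ NP. Even on instances whose objective is monotone and submodular, it is hard to tell whether k seeds reach almost a given value or every set of Tk seeds reaches at most a fraction 1 − e^(−T) + ε of it. The same holds for the hitting probability of an acyclic Markov chain, and hence for equal-price assortment optimization under Markov chain choice. We also identify a parameter that controls the difficulty. If the source-to-dissipation ratio of such an instance varies by a factor of at most 1/ζ, then O(k log(2/ζ)) greedy seeds do at least as well as the best k seeds. This order is tight for greedy.

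## 1. Introduction

Many tasks on graphs ask where a few boundary values should be fixed so that a diffusion spreads as far as possible. Kim et al. [11] place heat sources for segmentation. Liu et al. [14] introduce the Linear Elliptic System with Dirichlet boundary (LESD) for saliency detection. There a guidance map both drives the equation and supplies the scores of the seeds. Related objectives occur in active learning [15], opinion dynamics [1] and assortment optimization [3]. In these settings, submodularity and the greedy bound of [16] give the ratio 1 − 1/e.

For general coverage functions this ratio is optimal [4]. That proof does not transfer to diffusion. A covered element may belong to an arbitrary list of sets, whereas a random walk forgets its past at every node. The difference matters: deciding whether k nodes intercept *every* walk is a minimum vertex cut problem. The lower bounds we know for diffusion only exclude an approximation scheme [1, 3].

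We therefore ask whether the PDE structure allows seeds to be learned better than submodularity promises, and what the guidance map has to do with the answer.

### 1.1. Paper Contributions

- We determine when the LESD objective is monotone and submodular. A condition is needed, although Theorem 1 of [14] states none beyond nonnegative scores.
- On this class, we prove under UGC that the whole greedy curve 1 − e^(−T) is optimal. This holds on general graphs for any fixed values of the two PDE parameters.
- We prove unconditionally that greedy matches the best k seeds using O(k log(2/ζ)) seeds, where ζ > 0 is the contrast defined in Section 2.2. We also show that greedy can need this many.

### 1.2. Notations

We write [n] = {0, …, n−1}, and **1** for the all-one vector. Inequalities between vectors or matrices are entrywise. Norms and inner products of functions use the uniform probability measure. All proofs are in the supplemental material.

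## 2. Seed Selection as a Hitting Problem

### 2.1. The Discrete System

An instance consists of a node set V, symmetric weights w(p,q) ∈ [0,1], a guidance map g: V → [0,1], and a candidate set F ⊆ V. The guidance weight λ ≥ 0 and the environment conductance z > 0 are fixed rationals. Put κ = λ + z, and let A be the graph Laplacian plus κI.

For S ⊆ F, the score f_S of [14] solves

(A f_S)(p) = λg(p) for p ∉ S,  f_S(p) = g(p) for p ∈ S.

The seed problem is to maximize L(S) = Σ_{p∈V} f_S(p) subject to |S| ≤ k. Greedy repeatedly adds a candidate of largest gain. We write S_ℓ for its first ℓ choices, with S_ℓ = F if ℓ ≥ |F|.

### 2.2. Sources and Dissipation

Let M be the Schur complement of A onto F. It is positive definite, with nonpositive off-diagonal entries. Let G^S be the inverse of M restricted to F∖S, padded with zeros, and put G = G^∅. Define

α = M**1** ≥ κ**1**,  μ = M(g − f_∅)|_F,  Γ(S) = κ(L(S) − L(∅)).

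We call α the *dissipation* and μ the *source*. Consider the walk on F that moves from p to q ≠ p with probability −M_pq/M_pp and otherwise dies. Let u_S(p) be its probability of visiting S when started at p.

An instance is *admissible* if μ ≥ 0 and μ ≠ 0. Its *contrast* is

ζ = min_p(μ_p/α_p) / max_p(μ_p/α_p).

**Proposition 1.**

(a) Γ(S) = αᵀ(G − G^S)μ = μᵀu_S.

(b) L is monotone if and only if μ ≥ 0. In that case S ↦ f_S(p) is monotone and submodular for every p.

(c) If g = 1 on F, the instance is admissible and ζ ≥ z/(z + λ).

The condition in (b) can fail. On two adjacent candidates with g = (1,0), adding the second seed to the first lowers L.

### 2.3. Theoretical Analysis

**Theorem 2.** Assume UGC. For every ε > 0 there is ζ₀ > 0 such that the following cases are NP-hard to distinguish. The input is an admissible instance of contrast at least ζ₀, an integer k and a number Z > 0.

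- **Yes:** some S with |S| = k has L(S) ≥ (1 − ε)Z.
- **No:** every S has L(S) ≤ (1 − e^(−|S|/k) + ε)Z.

On admissible instances, ⌈Tk⌉ greedy seeds achieve a fraction 1 − e^(−T) of the optimum for k seeds [16]. Taking ε small in Theorem 2 gives the converse.

**Corollary 3.** Assume UGC and P ≠ NP, and consider admissible instances.

(a) For fixed T > 0 and ε > 0, no polynomial-time algorithm using at most Tk seeds guarantees a fraction 1 − e^(−T) + ε of the optimum for k seeds. In particular, 1 − 1/e is the approximation threshold of the seed problem.

(b) The least number of seeds reaching a given value of L has no polynomial-time constant-factor approximation.

The next theorem shows that ζ₀ must tend to zero with ε, unless P = NP.

**Theorem 4.**

(a) On an admissible instance with ζ > 0, every O ⊆ F with |O| ≤ k satisfies L(S_ℓ) ≥ L(O) whenever ℓ > k(5 + 8 ln(1 + 2/ζ)).

(b) For every integer T ≥ 1 and all large k, some admissible instance with ln(1/ζ) ≤ 11T has a k-set O with L(S_{Tk}) < L(O).

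For example, suppose the guidance equals 1 on the candidates. Then greedy reaches any feasible target with O(log(2 + λ/z)) times the least possible number of seeds, whatever the graph.

## 3. Constructing Hard Systems

### 3.1. Unique Games

A unique game is a biregular bipartite multigraph on 𝒳 ∪ 𝒴 with a permutation σ_vy of [R] on each edge. Its value is the largest fraction of edges satisfying σ_vy(lab(v)) = lab(y) under a labeling lab. We use UGC [9] in its standard biregular form, as in [7]: for every η > 0 there is R such that distinguishing value at least 1 − η from value at most η is NP-hard. We may take R as large as we wish, by appending a label coordinate on which all constraints are the identity.

A *game step* from v ∈ 𝒳 picks a random edge (v,y), then a random edge (v′,y). It moves to v′ and carries each label r to σ_{v′y}⁻¹σ_vy(r). If a labeling of 𝒳 is carried to itself with probability p, then the game has value at least p. To see this, label each y from a random neighbor.

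### 3.2. A Chain of Dials

Fix integers b, B, n, N ≥ 2. A state has five components:

- a *stage* j ∈ {1, …, B};
- a *level* ℓ ∈ ℤ_N;
- a vertex v ∈ 𝒳;
- *dials* a ∈ ℤ_b^R;
- *coins* c ∈ [n]^R.

The chain starts at a uniform state of stage 1. Each transition does the following.

1. Every dial a_r with c_r = 0 advances by one.
2. A jump length D ≥ 1 is drawn with generating function ψ(s) = 1 − √(1−s). The level increases by D. Then D game steps are made, and the dials are carried along with their labels.
3. All coins are redrawn uniformly.
4. The stage increases by one with probability 1/n. The chain dies when it leaves stage B.

We call this the *cyclic chain*. The *acyclic chain* also dies when the level would pass N − 1, so each of its transitions strictly raises the level. Let F be the state set and put k = |F|/(bn).

A good labeling lets us follow one dial and stop when it leaves position 0. That dial completes about one turn in a lifetime, so the walk meets about one seed. Without a good labeling, we show that visits to seeds cannot be spaced out in this way. The heavy-tailed jumps prevent the level from serving as a substitute clock.

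**Theorem 5.** For every ε ∈ (0, 1/2] there are b, B, n, N and η > 0, independent of R, such that the acyclic chain has the following properties.

(a) If the game has value at least 1 − η, some k states are hit with probability at least 1 − 4ε.

(b) If the game has value at most η, every S ⊆ F is hit with probability at most 1 − e^(−|S|/k) + 3ε.

Hitting probability is the revenue of an assortment under Markov chain choice when all prices equal one. So Theorem 5 also gives the threshold 1 − 1/e for that problem under UGC.

### 3.3. Learning the Guidance Map Backwards

Conductances that grow geometrically with the level make an undirected walk imitate the acyclic chain. We then solve for a guidance map that puts the source at the starting states.

**Lemma 6.** Let M be symmetric, with off-diagonal entries in [−1,0] and α = M**1** ≥ κ**1**. Let μ ≥ 0 be nonzero. There is an admissible instance with Schur complement M and source γμ, for some γ > 0, such that

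κL(∅) ≤ γλ **1**ᵀμ / (min α − λ).

For rational data of bounded α, it can be built in polynomial time.

## 4. Discussions

### 4.1. Comparison to Existing Guarantees

The closest lower bounds are those of Désir et al. [3] for Markov chain assortment and Boyd et al. [1] for harmonic influence. Both exclude arbitrarily accurate approximation. Theorems 2 and 5 reach the greedy ratio, at the price of assuming UGC. With unequal prices, the ratio 1/2 − ε is obtained in [3, 19].

For reaching a target value, Wolsey's bound [20] is logarithmic in a ratio of function values. The bound of Fornace and Lindsey [5], for a related trace objective, leaves an exponentially decaying error. Theorem 4 leaves no error, and its factor does not depend on the size of the graph.

### 4.2. Ideas from Previous Reductions

Decoding labels from low-degree influences follows [10]. Cyclic counters in a long code were used for feedback vertex set by Guruswami and Lee [7], following Svensson [18]. Those results show that some path or cycle survives, whereas we need the sharp probability of survival. Hiding an order by jumps at many scales goes back to work on maximum acyclic subgraph [2, 8]. Our jump law is the discrete form of Bochner subordination. The ingredients specific to this paper are the randomly ticking dials and the logarithmic potential argument of Section B.3.

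## 5. Conclusions

Under UGC, the greedy guarantee for LESD cannot be improved on the class where submodularity holds. Bounded contrast, however, lets a constant multiple of k greedy seeds match the best k.

Our hard instances are general weighted graphs, and we do not claim that they come from superpixels with three-dimensional color features. The constant ζ₀ is extremely small. We do not determine the best ratio at a fixed contrast, and we do not analyze the penalized objective L̂ of [14].

## Supplemental Material

### A. Proofs of Proposition 1 and Lemma 6

*Proposition 1.* Put r = (g − f_∅)|_F = Gμ. We have f_S − f_∅ = A⁻¹x, where x is supported on S and G_SS x_S = r_S. Since **1**ᵀA⁻¹ = **1**ᵀ/κ, we get Γ(S) = **1**ᵀG_SS⁻¹r_S. Now use

G − G^S = G_{·S}G_SS⁻¹G_{S·},  Gα = **1**,  G^Sα = **1** − u_S.

This gives (a).

On F we have f_S − f_∅ = (G − G^S)μ. By the Neumann series, each entry of G − G^S is a sum of nonnegative weights over the paths that meet S. It is therefore monotone and submodular in S. Values of f_S − f_∅ outside F are fixed nonnegative combinations of its values on F. Conversely, Γ(F) − Γ(F∖{i}) = α_iμ_i/M_ii. This gives (b).

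For (c), block elimination shows that Π = M(A⁻¹)_{F,V} is nonnegative. We have α = Π(κ**1**) and μ = Π(κ**1** − λg), so (z/κ)α ≤ μ ≤ α. ∎

*Lemma 6.* Join the candidates by weights −M_pq. A noncandidate leaf attached to p with weight w adds wκ/(w+κ) to α_p. Attach leaves until these contributions total α_p − κ.

Set g = 0 on the leaves and g = γ(M − λI)⁻¹μ on F. This is nonnegative, because M − λI is a strictly diagonally dominant M-matrix. Choose γ so that max g = 1.

Then f_∅ = λGg on F, so the source is (M − λI)g = γμ. Finally, κL(∅) = λΣ_p g(p) and Σ_p(α_p − λ)g(p) = γ**1**ᵀμ. ∎

### B. Proof of Theorem 5

We use two standard facts. First,

P(D > r) = binom(2r,r)4^(−r) ≤ (r+1)^(−1/2), and hence E min(D,r) ≤ 2√r.

Second, a real function f on ℤ_b^R of degree at most d satisfies ‖f‖₄⁴ ≤ (9b)^d‖f‖₂⁴ [17, Theorem 10.21]. The degree of a character is its number of nonzero coordinates.

#### B.1. Parameters and completeness

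Take b ≥ 1/ε large and B = ⌈(1+ε)b⌉ ≤ 2b. Let C = C(ε) be the constant in (8) below. Choose the remaining parameters in this order.

1. Take ξ ≤ min(1/2, ε²/(10CB)) with 1/ξ an integer, and an integer I ≥ (1/ξ + b²)/ξ.
2. Put d₁ = 1. For i = 1, …, I, choose β_i with 1/β_i an integer and (9b)^(d_i)d_i²β_i ≤ ξ, and put d_{i+1} = β_i⁻². The β_i decrease by factors of at least two.
3. Take n ≥ d_{I+1}, divisible by every 1/β_i, with (9b)^(d_I)d_I²/√n ≤ ξ.
4. Take N so large that the level wraps around during the lifetime with probability at most ε. This is possible because the total displacement is finite almost surely and its law does not depend on N.
5. Take η ≤ ε/(2N) with (9b)^(d_I)d_I²η ≤ ξ.

For (a), let S consist of the states with a_{lab(v)} = c_{lab(v)} = 0. Then |S| = k. With probability at least 1 − 2ηN, the first N game steps all respect the labeling.

Follow the dial that initially has label lab(v), for ⌈(1+ε/2)bn⌉ transitions. By Chebyshev's inequality, for large b and every n ≥ 2, each of the following fails with probability at most ε:

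- its coin shows 0 at least b times;
- the stage advances fewer than B times.

At b successive zero coins the dial takes all b positions. Allowing for wrap-around, S is hit with probability at least 1 − 4ε.

#### B.2. The escape probability has small energy

For (b) it suffices to treat the cyclic chain, since extra killing only lowers hitting probabilities. Put T = |S|/k. We may assume T ≤ ln(1/ε), as otherwise the bound exceeds one. If s_j is the density of S in stage j, then

n Σ_j s_j = TB/b ≤ 2T. (1)

Let the chain continue through stages j > B, which contain no seeds, and never stop it at a seed. Write j_t for the stage and X_t = (ℓ,v,a) for the *core* at time t. The core is a stationary Markov chain with uniform law, independent of the stage. Its operator is Qψ(W), where:

- Q advances each dial independently with probability 1/n;
- U performs one game step;
- W is U followed by a unit shift of the level.

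The operator U is an averaging operator times its adjoint, so it is positive semidefinite. The operators Q, U, the level shift and the dial degree are normal and commute. Fix a joint orthonormal eigenbasis.

For a basis vector, let θ, u and ω be the eigenvalues of Q, U and W. Let deg be its degree, and put ρ = |1 − ω|^(1/2). Note that |ω| = u.

Let φ_j(x) be the probability of never hitting S from stage j and core x, with fresh coins. For j > B we have φ_j = 1. Conditioning on one transition gives φ_j ≤ Qψ(W)φ_j + 1/n. Write φ = φ_j, multiply by φ and average:

Σ |φ̂|² (1 − |θ||ψ(ω)|) ≤ 1/n. (2)

Here and below, sums involving φ̂ run over the eigenbasis.

Each nonconstant dial contributes to θ a factor of squared modulus at most 1 − 8/(nb²). Hence

1 − |θ| ≥ min(n, deg)/(2nb²).

Next write √(1−ω) = ρe^(iγ), with |γ| ≤ π/4. The inequality |ω| ≤ 1 gives 2ρ cos γ ≥ ρ√(2+ρ²). Since ρ ≤ √2,

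|ψ(ω)|² ≤ 1 − ρ(√(2+ρ²) − ρ) ≤ 1 − ρ/2.

So 1 − |ψ(ω)| ≥ ρ/4. Also 1 − u ≤ ρ² ≤ √2ρ. Inequality (2) now yields

Σ|φ̂|² min(n, deg) ≤ 2b²,  Σ|φ̂|²ρ ≤ 4/n,  ⟨φ,(Id − U)φ⟩ ≤ 6/n. (3)

**Influences.** For fixed (ℓ,v), let f be the part of φ(ℓ,v,·) of degree at most d. Let Inf_r be its Fourier weight on characters whose r-th coordinate is nonzero. Then Inf_r ≤ 1 and Σ_r Inf_r ≤ d.

Let f′ be the corresponding function after a game step at the same level, with its coordinates carried back. Cauchy–Schwarz gives

Σ_r |Inf_r(f) − Inf_r(f′)| ≤ 2d‖f − f′‖₂,

and (3) gives E‖f − f′‖₂² ≤ 12/n.

For each ℓ, label the vertices independently, giving v the label r with probability at least Inf_r/d. The game has value at most η, so E Σ_r Inf_r(f)Inf_r(f′) ≤ d²η. Therefore

E_{ℓ,v} Σ_r Inf_r² ≤ d²η + 7d/√n. (4)

#### B.3. A logarithmic potential

Consider a block of m = βn transitions, with β ∈ {β₁, …, β_I}. Start it at stage j with a uniform core, and write P_j for its law. Define two events:

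- ℋ: S is visited at one of the times 0, …, m−1.
- 𝒥: φ_{j_m}(X_m) > φ_j(X₀) + ε.

**Lemma 7.** For some β ∈ {β₁, …, β_I}, we have Σ_{j≤B} P_j(ℋ ∩ 𝒥) ≤ ε²β/2.

We first deduce (b). The Markov property gives φ_j(X₀) = E[1_{ℋᶜ} φ_{j_m}(X_m) | X₀]. Hence

E[φ_{j_m}(X_m) + ε | X₀] ≤ (φ_j(X₀) + ε)(1 + P(ℋ | X₀)) + P(ℋ ∩ 𝒥 | X₀).

Take logarithms and apply Jensen's inequality:

E ln(φ_{j_m}(X_m) + ε) − E ln(φ_j(X₀) + ε) ≤ P_j(ℋ) + P_j(ℋ ∩ 𝒥)/ε.

Sum this over consecutive blocks of the whole chain. At the start of each block, the core is uniform given the stage.

The terms P(ℋ) total at most the expected number of visits to S, which is TB/b by (1). The expected number of blocks starting in a given stage is at most 1/(1 − (1−1/n)^m) ≤ 2/β. So Lemma 7 bounds the other terms by ε in total.

The left side telescopes to ln(1+ε) − E ln(φ₁ + ε). By Jensen's inequality again,

Eφ₁ ≥ exp(−TB/b − ε) − ε ≥ e^(−T) − 3ε,

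where we used B/b ≤ 1 + 2ε. This is (b).

#### B.4. Proof of Lemma 7

Fix a stage j and a scale i. Write φ = φ_j, β = β_i, d = d_i and m = βn. Call a jump *long* if D > (m/ξ)².

**Rare transitions.** A block contains a stage change or a long jump with probability at most β + ξ. Given all stages and jump lengths, each state is still uniform within its stage. By (1), the probability that ℋ occurs together with such a transition is at most

2Tβ(β + ξ). (5)

To treat the other blocks, carry all dial advances in the block back to the initial vertex. Let X′ be the result of applying them to X₀. Given the jumps and game steps, the numbers of advances are independent Bin(m, 1/n) variables. Thus X₀ → X′ has operator Q^m, and X′ is uniform. Given the jump lengths, X′ → X_m has operator W raised to their sum.

**Short jumps.** We have |1 − ω^r| ≤ rρ². The expected sum of the jump lengths, restricted to blocks with no long jump, is at most 2m²/ξ. Therefore

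E[(φ(X_m) − φ(X′))²; no long jump] ≤ (4/ξ) Σ|φ̂|² min(1, m²ρ²) =: β Y_ij.

The block lengths m_i = β_i n differ by factors of at least two, so Σ_i min(1, m_i²ρ²)/m_i ≤ 4ρ. By (3),

Σ_i Y_ij ≤ 64/ξ. (6)

**High degrees.** We have |1 − θ^m| ≤ 2β·deg. Splitting the degrees at d_{i+1} = β⁻² ≤ n and using (3) gives

E(φ^{>d}(X′) − φ^{>d}(X₀))² ≤ 4β Σ_{d_i < deg ≤ d_{i+1}} |φ̂|² deg + 8b²β² =: β Y′_ij.

The degree windows are disjoint and Σ_i β_i ≤ 1. Hence

Σ_i Y′_ij ≤ 16b². (7)

**Low degrees.** Fix (ℓ,v), let f be as in (4), and let y be the vector of dial advances. Its coordinates are independent, and each is nonzero with probability at most β. For fixed y,

‖f(·+y) − f‖₂² ≤ 4 Σ_{r: y_r ≠ 0} Inf_r.

Apply hypercontractivity for each y, and then average over y:

E(f(a+y) − f(a))⁴ ≤ 16(9b)^d (β²d² + β Σ_r Inf_r²).

By (4) and the choice of parameters, the average of this over (ℓ,v) is at most

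16β(9b)^d (βd² + d²η + 7d/√n) ≤ 144βξ.

**Choice of scale.** Suppose that 𝒥 occurs with no stage change. Then at least one of the following holds:

- φ changes by more than ε/2 from X′ to X_m;
- φ^{>d} changes by more than ε/4 from X₀ to X′;
- φ^{≤d} changes by more than ε/4 from X₀ to X′.

Apply Markov's inequality to the three moment bounds and add (5). Using T ≤ ln(1/ε), β ≤ ξ, (6) and (7), we obtain

P_j(ℋ ∩ 𝒥)/β_i ≤ C(ξ + Y″_ij), with Y″_ij ≥ 0 and Σ_i Y″_ij ≤ 1/ξ + b². (8)

The constant C depends only on ε.

By the choice of I, some i has Σ_j Y″_ij ≤ Bξ. For that i, the sum of the left side of (8) over j is at most 2CBξ ≤ ε²/2. ∎

### C. Proof of Theorem 2

Let P be the transition matrix of the acyclic chain. It is rational and computable in polynomial time. Its row and column sums are at most one. Because the coins are redrawn, each entry is at most 2^(−R).

Put K = ⌈N/ε⌉, and choose a rational Λ with Λ/K ≥ κ + λ/ε. For ℓ(p) < ℓ(q), define symmetric weights and dissipations by

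w(p,q) = ΛK^(ℓ(p)) P(p,q),  α_p = ΛK^(ℓ(p)) (1 − Σ_q P(p,q) + 1/K).

For R large enough, all weights are at most one. Let M be the Laplacian of w plus diag(α).

The edges from p to lower levels have total weight at most ΛK^(ℓ(p)−1). Hence M_pp ≤ ΛK^(ℓ(p))(1 + 2/K). Each move of P, including death, therefore has at least 1 − 2/K times its probability under the walk of M.

The acyclic chain dies within N steps. So the two walks can be coupled to agree with probability at least 1 − 2ε.

Let μ₀ be the uniform distribution on stage 1, and put μ = μ₀ + εα/(**1**ᵀα). Since max α / min α ≤ 2K^N, the contrast satisfies 1/ζ ≤ 1 + 2BK^N/ε. This bound depends only on ε.

Apply Lemma 6 and put Z = γ/κ. Then L(∅) ≤ ε(1+ε)Z. By Proposition 1, for every S the ratio L(S)/Z is within 5ε of the probability that the acyclic chain hits S. Theorem 5 completes the proof, after rescaling ε. ∎

### D. Proof of Theorem 4

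**Part (a).** Suppose Γ(S_ℓ) < Γ(O). We use the formula Γ(S) = αᵀ(G − G^S)μ. Rescale μ so that ζα ≤ μ ≤ α. Then rescale both vectors so that the ℓ-th greedy gain equals 1.

By submodularity, all the greedy gains δ₁, …, δ_ℓ are at least 1. With O⁺ = O ∪ S_ℓ, we also have

Γ(O⁺) − Γ(O) < Γ(O⁺) − Γ(S_ℓ) ≤ k. (9)

Put h^S = G^Sα and h̃^S = G^Sμ, so that ζh^S ≤ h̃^S ≤ h^S. The gain of i ∉ S is Δ_i = h^S(i)h̃^S(i)/G^S_ii. We have the decomposition

h^S = G^Sν^S + h^{S∪O},

where ν^S is supported on O∖S and equals α_i − Σ_p M_ip h^{S∪O}(p) there. These entries are nonnegative and decrease as S grows. Define ν̃^S from μ in the same way. Then 0 ≤ ν̃^S ≤ ν^S ≤ ν, where ν = ν^∅.

*Step 1: charging the greedy steps to O.* Suppose step t adds j to S = S_{t−1}. Put

q = G^S e_j/√(G^S_jj),  a = qᵀα,  ã = qᵀμ.

Then G^{S_t} = G^S − qqᵀ and δ_t = aã. Evaluating the decomposition at j gives

1 = r + Σ_i ν^S_i q_i/a, where r = h^{S∪O}(j)/h^S(j) ∈ [0,1].

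The same holds with tildes. Since δ_t ≥ 1 and G^{S∪O} ≤ G^S, the product r r̃ is at most the gain of j over S ∪ O. By (9), these products sum to at most k over all steps.

Using 1 ≤ r r̃ + (1−r) + (1−r̃), we get

ℓ ≤ k + Σ_{i∈O} Σ_t s_it, where s_it = q_i(ν^S_i/a + ν̃^S_i/ã). (10)

*Step 2: the charge on one node.* Fix i ∈ O∖S and suppress the superscript S. Put

x = aq_i/h(i),  x̃ = ãq_i/h̃(i),  y = q_i²/G_ii.

These are the relative decreases of h(i), h̃(i) and G_ii in step t, so they lie in [0,1]. Greediness gives x x̃ = yδ_t/Δ_i ≥ y. Consequently, Δ_i is multiplied in this step by at most 1 − max(x, x̃).

Define J = ν_iG_ii/√(h(i)h̃(i)), using the fixed vector ν. If i ≠ j, then J² is multiplied by

(1−y)²/((1−x)(1−x̃)) ≥ (1−x x̃)²/((1−x)(1−x̃)) ≥ (1+x)(1+x̃). (11)

Put c = ν^S_iG_ii/h(i) and c̃ = ν̃^S_iG_ii/h̃(i). Both are at most 1 by the decomposition. Both are also at most Y := J/√ζ. Substitution gives

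s_it = (c x̃ + c̃ x)Δ_i/δ_t ≤ min(1,Y)(x + x̃) min(1,Δ_i).

Let n_i be the last time at which Δ_i > 1, and let J_i be the value of J at that time. If there is no such time, put J_i = 0 and use only the third case below.

- In each step up to n_i, inequality (11) shows that ln(1+Y) increases by at least (Y/(1+Y))·½ ln(1+x+x̃). This is at least min(1,Y)(x+x̃)/8.
- The next step has s_it ≤ 2.
- In each later step, s_it is at most twice the decrease of Δ_i, and Δ_i ≤ 1.

Thus

Σ_t s_it ≤ 4 + 8 ln(1 + J_i/√ζ). (12)

*Step 3: bounding the J_i.* Sum over the i ∈ O for which n_i exists, evaluating Δ_i at time n_i, and put

v = Σ_i (ν_i/Δ_i) G^{S_{n_i}}e_i,  E = vᵀν.

Keeping only diagonal terms gives E ≥ ΣJ_i². Also vᵀα ≤ ΣJ_i/√ζ ≤ √(kE/ζ).

For S ⊆ S′ we have G^S M G^{S′} = G^{S′} ≤ G^S. Since Δ_i > 1, it follows that vᵀMv ≤ E.

The vector Mv is supported on O⁺, and α − ν = Mh^O. Hence vᵀ(α − ν) = vᵀM(h^O − h^{O⁺}). By (9),

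(h^O − h^{O⁺})ᵀM(h^O − h^{O⁺}) = αᵀ(G^O − G^{O⁺})α ≤ k/ζ.

Cauchy–Schwarz now gives E ≤ 2√(kE/ζ). So E ≤ 4k/ζ and ΣJ_i ≤ 2k/√ζ.

Insert this in (10) and (12), and use the concavity of the logarithm. We obtain ℓ ≤ k(5 + 8 ln(1 + 2/ζ)), which proves (a).

**Part (b).** Put ℓ = Tk, v = (2T)^(−1/2), W_t = (1 − 4/k)^t and τ = W_ℓ/(16T). The candidates are a k-set O and further nodes j₁, …, j_ℓ.

Let M have unit diagonal, entries −v/k between the two groups, and zeros elsewhere. It is positive definite. Set

- (α, μ) = (1, W_ℓ) on O;
- μ(j_t) = 4W_{t−1}/v and α(j_t) = τμ(j_t).

Suppose j₁, …, j_t have been chosen, and put n_t = (1 − (ℓ−t)v²/k)⁻¹ ≤ 2. On O, the function h is constant and h̃ = n_tW_t. So each node of O has gain at most 2W_t h.

For s > t, the gain of j_s is

(τμ(j_s) + vh)(μ(j_s) + v h̃)/(1 + v²n_t/k),

where h and h̃ denote their values on O. This is largest at s = t+1, where it exceeds vhμ(j_{t+1})/2 = 2W_t h. Hence greedy chooses j₁, …, j_ℓ in order, and

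Γ(O) − Γ(S_ℓ) = kW_ℓ − τΣ_t μ(j_t)² ≥ kW_ℓ − 8Tkτ > 0.

The contrast is W_ℓ²/(16T). As k grows, ln(1/ζ) tends to 8T + ln(16T) < 11T.

It remains to realize these data. Replace (M, α, μ) by (HMH, Hα, Hμ), where H = diag(Gα). This preserves Γ and ζ, and makes α = M**1**.

The new entries of α are bounded below independently of k, and the new off-diagonal entries of M are O(1/k). Multiply M, α and μ by a constant so that α ≥ κ**1**. For large k, Lemma 6 then applies. ∎
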